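\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Fourier estimation of the integrated leverage:\\ a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The consistency theorem of Curato and Sanfelici for the Fourier estimator of the integrated leverage is given a short, self-contained proof. The estimator is treated as a cubic form in the Fourier coefficients of the returns, and the theorem is reduced to a computation of four lines resting on one orthogonality lemma. No estimate of the Dirichlet kernel and no moment assumption is needed. As by-products, the conditions on the cutting frequencies are relaxed and a consistent estimator of the stochastic leverage effect is obtained.
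\end{abstract}

\section{Introduction}

Asset returns tend to move against their volatility. This phenomenon, known as the leverage effect, goes back to \citet{B76} and \citet{C82}. With intra-daily data, it can be measured on a single path of the logarithmic price $p$ and of the volatility $\sigma^2$. \citet{WM14} estimate the \emph{integrated leverage} $\eta=\langle p,\sigma^2\rangle_T$, and \citet{AJ14} consider its standardized version
\begin{equation}\label{RT}
R_T=\frac{\langle p,\sigma^2\rangle_T}{\sqrt{\langle p,p\rangle_T\,\langle\sigma^2,\sigma^2\rangle_T}},
\end{equation}
the \emph{stochastic leverage effect}.

\citet{MM02,MM09} recover the covariation of two processes from a convolution of their Fourier coefficients. Performing this convolution twice gives access to $\eta$, an idea used by \citet{BM10}. \citet{CS15} define the \emph{Fourier estimator of the integrated leverage} (FEL), which depends on two cutting frequencies $M$ and $N$. Using Malliavin calculus, they prove its consistency when $M$ is of the order of the inverse mesh of the observation grid. \citet{C19} and \citet{MT22} develop the asymptotic theory further, the latter up to a rate-efficient central limit theorem. \citet[Theorem 2.3]{CS22} prove consistency for smaller values of $M$, and base their estimator of $R_T$ on this result.

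Our aim is to simplify the proof of this last theorem. The original argument starts by applying It\^o's product rule to the discretized coefficients. From then on, the grid and the Dirichlet kernel sit inside double stochastic integrals, which have to be split and estimated piece by piece. We proceed in the opposite order. The FEL is an average of products of three Fourier coefficients, so H\"older's inequality removes the grid in one line, before anything is expanded. What remains consists of two convolutions and a boundary term. A single lemma, which comes from the orthogonality of the exponentials, controls all three.

The ingredients are classical, and the closest earlier argument is that of \citet[Lemmas 3.1 and 3.2]{MM09} for the volatility estimator. They remove the grid from a product of two coefficients and bound the mean squared error of one convolution. Our contribution is to observe that this scheme, run in every $L^q$ and with arbitrary weights, can be iterated and makes a separate analysis of the FEL unnecessary. We prove all the estimates that we use. The integration by parts (\ref{parts}) is the one employed by \citet{CS22}, and the localization is standard, see \citet[Section 4.4.1]{JP12}.

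Section \ref{sec2} describes the model and states the theorem, followed by two by-products that play no role in its proof. Section \ref{sec3} offers some closing comments, and the proofs are collected in the Appendix.

\section{Consistency of the Fourier estimators without microstructure noise}\label{sec2}

We work on a filtered probability space satisfying the usual conditions and on a fixed window $[0,T]$, where
\begin{equation}\label{mod}
\left\{\begin{array}{rl}
dp(t)&=a(t)\,dt+\sigma(t)\,dW(t),\\
d\sigma^2(t)&=b(t)\,dt+\gamma(t)\,dZ(t).
\end{array}\right.
\end{equation}
Here $W$ and $Z$ are standard Brownian motions with $d\langle W,Z\rangle_t=\rho(t)\,dt$, so that
\[
\eta=\langle p,\sigma^2\rangle_T=\int_0^T\sigma(t)\gamma(t)\rho(t)\,dt .
\]
Our only requirement on the coefficients is the following.
\begin{itemize}
\item \textbf{(H0)} The real-valued processes $a$, $b$, $\sigma$ and $\gamma$ are adapted, and their paths on $[0,T]$ are almost surely continuous.
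\end{itemize}
The price is observed at deterministic times $0=t_0\le t_1\le\dots\le t_n=T$ with mesh $\tau=\tau(n)=\max_j(t_{j+1}-t_j)$. All limits are taken as $n,M,N\to\infty$.

\subsection{Estimator of the integrated leverage}

Set $\omega=2\pi/T$ and $e_l(t)=\mathrm{e}^{-\ii\omega lt}$ for $l\in\mathbb{Z}$. Up to a factor $T$, the Fourier coefficients of $dp$, $d\sigma^2$ and $\sigma^2$ are
\[
P_l=\int_0^T e_l\,dp,\qquad V_l=\int_0^T e_l\,d\sigma^2,\qquad S_l=\int_0^T e_l\,\sigma^2\,dt .
\]
Since $e_l(0)=e_l(T)=1$, an integration by parts gives
\begin{equation}\label{parts}
\ii\omega l\,S_l=V_l-V_0,\qquad\text{where } V_0=\sigma^2(T)-\sigma^2(0).
\end{equation}
We abbreviate the two averages over frequencies by
\[
\av_s=\frac1{2M+1}\sum_{|s|\le M},\qquad \av_l=\frac1{2N+1}\sum_{|l|\le N}.
\]
The sample versions of $P_l$ and $S_l$ are
\[
P^n_l=\sum_{j=0}^{n-1}e_l(t_j)\big(p(t_{j+1})-p(t_j)\big),\qquad S^n_l=\av_s P^n_sP^n_{l-s}.
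\]
In the notation of \citet{CS22}, these are $T\,c_n(l;dp)$ and $T\,c_{n,M}(l;\sigma^2)$. The FEL therefore reads
\begin{equation}\label{FEL}
\hat\eta_{n,M,N}=\av_l\,\ii\omega l\,S^n_lP^n_{-l}
=\av_l\,\ii\omega l\,\big(\av_s P^n_sP^n_{l-s}\big)P^n_{-l}.
\end{equation}

\begin{Remark}
Assumption (H1) of \citet{CS22} adds to (H0) the continuity of $\rho$ and moment bounds on the suprema of the coefficients. Their Theorem 2.3 asserts that $\hat\eta_{n,M,N}\to\eta$ in probability under (H1) and (\ref{rates}). It is thus contained in the next statement.
\end{Remark}

\begin{Theorem}\label{main}
Suppose that (H0) is satisfied and that
\begin{equation}\label{rates}
\frac{N^2}{M}\to0\qquad\text{and}\qquad MN\tau\to0 .
\end{equation}
Then $\hat\eta_{n,M,N}\xrightarrow{\PP}\eta$. More precisely,
\[
\hat\eta_{n,M,N}-\eta=O_{\PP}\Big(MN\tau+\frac{N}{\sqrt M}+\frac1{\sqrt N}\Big).
\]
\end{Theorem}

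The three terms are the errors due to the grid, to the first convolution and to the second convolution. With one more elementary inequality, the upper bound on $M$ can be dropped.

\begin{Proposition}\label{ext}
Suppose that (H0) is satisfied and that
\begin{equation}\label{rates2}
\frac{N^2}{M}\to0\qquad\text{and}\qquad N^2\tau\to0 .
\end{equation}
Then $\hat\eta_{n,M,N}\xrightarrow{\PP}\eta$.
\end{Proposition}

\begin{Remark}
Because $N^2\tau=(N^2/M)\,M\tau$, condition (\ref{rates2}) follows from (\ref{rates}). It also holds when $N^2/M\to0$ and $M\tau$ has a finite positive limit. The latter is the regime that \citet{CS15} treat by Malliavin calculus, see \citet[Remark 2.2]{CS22}. One argument hence covers both cases.
\end{Remark}

\subsection{Estimator of the stochastic leverage effect}

We turn to the denominator of (\ref{RT}). The Fourier estimator of $\langle p,p\rangle_T$ is $S^n_0$. For $|l|\le N$, put
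\[
G_l=\ii\omega l\,S^n_l,\qquad w_l=\frac1N\Big(1-\frac{|l|}{N}\Big).
\]
The weights $w_l$ are nonnegative and sum to one. \citet{SCM15} estimate $\langle\sigma^2,\sigma^2\rangle_T$ by a weighted sum of the $|G_l|^2$. We use the corresponding weighted variance,
\[
\check\gamma^2_{n,M,N}=\sum_{|l|\le N}w_l|G_l|^2-\Big|\sum_{|l|\le N}w_lG_l\Big|^2,
\qquad\text{and set}\qquad
\check R_T=\frac{\hat\eta_{n,M,N}}{\sqrt{S^n_0\,\check\gamma^2_{n,M,N}}},
\]
with $\check R_T=0$ if the denominator vanishes.

\begin{Corollary}\label{cor}
Under (H0) and (\ref{rates2}),
\begin{equation}\label{three}
S^n_0\xrightarrow{\PP}\langle p,p\rangle_T,\qquad
\sum_{|l|\le N}w_lG_l\xrightarrow{\PP}-V_0,\qquad
\sum_{|l|\le N}w_l|G_l|^2\xrightarrow{\PP}\langle\sigma^2,\sigma^2\rangle_T+V_0^2 .
\end{equation}
If the denominator of (\ref{RT}) is almost surely positive, then $\check R_T\xrightarrow{\PP}R_T$.
\end{Corollary}

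\begin{Remark}
Corollary \ref{cor} is the counterpart of \citet[Corollary 2.4]{CS22}, and it does not need their condition $N^4/M\to0$. We have changed the denominator for the following reason. Their formula (19), read at finite $N$, is $\frac{N}{2N+1}\sum_l w_l|G_l|^2$. By (\ref{three}), it tends to $\frac12(\langle\sigma^2,\sigma^2\rangle_T+V_0^2)$, which in general differs from $\langle\sigma^2,\sigma^2\rangle_T$. For example, if $\sigma^2=\mathrm{e}^{Z}$, then $V_0^2<\langle\sigma^2,\sigma^2\rangle_T$ whenever $Z$ stays close enough to zero. This issue does not concern the FEL.
\end{Remark}

\section{Conclusions}\label{sec3}

The consistency of the FEL follows from replacing the sample coefficients by the exact ones and applying the same convolution estimate twice. In \citet{CS22}, the inner convolution leads to the terms $(T_1)$--$(T_3)$, and the outer one to two more discretization errors and the terms $M_{1,N},\dots,M_{5,N}$. These are handled by Taylor expansions, by separating the combinations of drift and Brownian integrals, and by $L^p$ bounds on the Dirichlet kernel for $1<p\le2$. After a localization, Lemma \ref{lem} and the lines (\ref{s1})--(\ref{s4}) take the place of all these computations. Microstructure noise and central limit theorems are not addressed here.

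\section*{Appendix: Proofs}
\setcounter{Theorem}{0}
\renewcommand{\theTheorem}{A.\arabic{Theorem}}

It suffices to treat bounded coefficients. For $K>0$, let $\theta$ be the first time in $[0,T]$ at which $|a|+|b|+|\sigma|+|\gamma|\ge K$, with $\theta=\infty$ if there is none. Multiply $a$, $b$, $\gamma$ by $\mathbf 1_{\{t<\theta\}}$, and replace $\sigma(t)$ by $\sigma(t\wedge\theta)\mathbf 1_{\{\theta>0\}}$. This gives a model of the form (\ref{mod}) whose coefficients are progressively measurable and bounded by $K$. It agrees with the original one on $\{\theta=\infty\}$. This event does not depend on $n,M,N$, and by (H0) its probability tends to one as $K\to\infty$. Limits and bounds in probability therefore carry over, and we work in the bounded model from now on.

Let $\|\cdot\|_q$ be the norm of $L^q(\PP)$. We write $\xi=\OO(r)$ if $\|\xi\|_q\le C_q\,r$ for every $2\le q<\infty$, where $C_q$ denotes a constant depending only on $q$, $K$ and $T$. Such bounds are preserved by averaging, and $\OO(r)\,\OO(r')=\OO(rr')$ by H\"older's inequality.

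For $X\in\{p,\sigma^2\}$, $t\le T$ and a progressively measurable complex integrand $H$,
\begin{equation}\label{basic}
\Big\|\int_0^tH\,dX\Big\|_q\le C_q\Big\|\Big(\int_0^T|H(u)|^2du\Big)^{1/2}\Big\|_q\le C_q\Big(\int_0^T\|H(u)\|_q^2\,du\Big)^{1/2}.
\end{equation}
The first step is the Cauchy--Schwarz inequality for the drift and the Burkholder--Davis--Gundy inequality for the Brownian part. The latter states that $\|L(t)\|_q\le C_q\|\langle L,L\rangle_t^{1/2}\|_q$ for a real continuous local martingale $L$ started at zero, see \citet[Chapter IV, Section 4]{RY99}. The second step is Minkowski's inequality in $L^{q/2}$.

\begin{Lemma}\label{lem}
Let $X,Y\in\{p,\sigma^2\}$, and write $X_k(t)=\int_0^te_k\,dX$ and $Y_k(t)=\int_0^te_k\,dY$. Let $(z_k)$ be a finitely supported sequence of complex numbers and $|z|=(\sum_k|z_k|^2)^{1/2}$. Then, for all $t\le T$ and $h\in\mathbb{Z}$,
\begin{align}
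\sum_kz_kX_k(t)&=\OO(|z|),\label{lin}\\
\sum_kz_k\Big(X_k(T)\,Y_{h-k}(T)-\int_0^Te_h\,d\langle X,Y\rangle\Big)&=\OO(|z|).\label{quad}
\end{align}
\end{Lemma}

\begin{proof}
For (\ref{lin}), apply (\ref{basic}) to $H=\sum_kz_ke_k$, which satisfies $\int_0^T|H|^2du=T|z|^2$ by orthogonality. Since $e_ke_{h-k}=e_h$, It\^o's product rule turns the left-hand side of (\ref{quad}) into
\[
\int_0^T\Big(\sum_kz_ke_{h-k}(t)\,X_k(t)\Big)dY(t)+\int_0^T\Big(\sum_kz_ke_k(t)\,Y_{h-k}(t)\Big)dX(t).
\]
The exponentials have modulus one. Hence, for each $t$, both integrands are $\OO(|z|)$ by (\ref{lin}), and so are the integrals by (\ref{basic}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{rates}), we may assume that $1\le N\le M$. Let $\phi(t)=\max\{t_j:t_j\le t\}$. Then $P^n_k=\int_0^Te_k\circ\phi\,dp$ and $|e_k\circ\phi-e_k|\le\omega|k|\tau$, so (\ref{basic}) gives
\begin{equation}\label{grid}
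P_k,\ P^n_k,\ V_k=\OO(1),\qquad P^n_k-P_k=\OO(|k|\tau).
\end{equation}
The weights of $\av_s$ and $\av_l$ have $|z|=(2M+1)^{-1/2}$ and $|z|=(2N+1)^{-1/2}$, respectively. Starting from (\ref{FEL}) and using $|l|\le N$, we obtain
\begin{align}
\hat\eta_{n,M,N}
&=\av_l\,\ii\omega l\,\big(\av_sP_sP_{l-s}\big)P_{-l}+\OO(MN\tau)\label{s1}\\
&=\av_l\,\ii\omega l\,S_lP_{-l}+\OO\big(MN\tau+NM^{-1/2}\big)\label{s2}\\
&=\av_lV_lP_{-l}-V_0\av_lP_{-l}+\OO\big(MN\tau+NM^{-1/2}\big)\label{s3}\\
&=\eta+\OO\big(MN\tau+NM^{-1/2}+N^{-1/2}\big).\label{s4}
\end{align}
In (\ref{s1}), the three sample coefficients, whose frequencies are at most $2M$ in modulus, are replaced one at a time by means of (\ref{grid}). Line (\ref{s2}) is (\ref{quad}) with $X=Y=p$ and $h=l$. Line (\ref{s3}) is (\ref{parts}). For (\ref{s4}), formula (\ref{quad}) with $X=\sigma^2$, $Y=p$ and $h=0$ gives $\av_lV_lP_{-l}=\eta+\OO(N^{-1/2})$, while (\ref{lin}) gives $\av_lP_{-l}=\OO(N^{-1/2})$. The error in (\ref{s4}) tends to zero by (\ref{rates}), and Markov's inequality completes the proof.
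\end{proof}

\begin{proof}[Proof of Proposition \ref{ext}]
By (\ref{rates2}), $\varepsilon=N(M^{-1}+\tau)^{1/2}\to0$. We may assume that $\varepsilon\le1$, so that $N\le M$ and $N\tau\le\sqrt\tau$. We borrow the device that \citet{G67} uses for the large sieve. For $f=\sum_{|k|\le2M}z_ke_k$, the oscillation of $|f|^2$ on a cell of the grid is at most the integral of $2|ff'|$ over that cell. By the Cauchy--Schwarz inequality and orthogonality,
\[
\int_0^T|f\circ\phi|^2dt\le\int_0^T|f|^2dt+2\tau\int_0^T|ff'|\,dt\le(T+8\pi M\tau)\,|z|^2 .
\]
With this bound in place of orthogonality, the proof of Lemma \ref{lem} applies unchanged to the functions $e_k\circ\phi$ with $|k|\le2M$, at the cost of a factor $(1+M\tau)^{1/2}$. Thus, for $|l|\le N$,
\begin{equation}\label{Sn}
S^n_l=\int_0^T(e_l\circ\phi)\,\sigma^2dt+\OO(\varepsilon/N)=S_l+\OO(\varepsilon/N),
\end{equation}
where the last step uses $|e_l\circ\phi-e_l|\le\omega N\tau\le\omega\varepsilon/N$. From (\ref{parts}) and (\ref{grid}), we get
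\begin{equation}\label{G}
G_l=\ii\omega l\,S^n_l=V_l-V_0+\OO(\varepsilon),\qquad P^n_{-l}=P_{-l}+\OO(\varepsilon).
\end{equation}
Hence $\hat\eta_{n,M,N}=\av_l(V_l-V_0)P_{-l}+\OO(\varepsilon)$, which equals $\eta+\OO(\varepsilon+N^{-1/2})$ as in (\ref{s4}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first limit in (\ref{three}) is (\ref{Sn}) with $l=0$. Since $\overline{V_l}=V_{-l}$ and $w_l=w_{-l}$, formula (\ref{G}) yields
\begin{align*}
\sum_lw_lG_l&=\sum_lw_lV_l-V_0+\OO(\varepsilon),\\
\sum_lw_l|G_l|^2&=\sum_lw_lV_lV_{-l}-2V_0\sum_lw_lV_l+V_0^2+\OO(\varepsilon).
\end{align*}
As $\sum_lw_l^2\le1/N$, Lemma \ref{lem} with $X=Y=\sigma^2$ and $h=0$ gives
\[
\sum_lw_lV_l=\OO(N^{-1/2}),\qquad\sum_lw_lV_lV_{-l}=\langle\sigma^2,\sigma^2\rangle_T+\OO(N^{-1/2}).
\]
This proves (\ref{three}), and consequently $\check\gamma^2_{n,M,N}\xrightarrow{\PP}\langle\sigma^2,\sigma^2\rangle_T$. The convergence of $\check R_T$ follows from Proposition \ref{ext} and the continuous mapping theorem.
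\end{proof}

\end{document}
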